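\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mM}{\mathcal{M}}

\title{Stability Thresholds for Truthful Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fikioris and Fotakis (SAGT~2020) gave a two-round auction that is truthful for subadditive bidders and maximizes the social welfare on $2$-stable submodular instances. We determine how much stability is needed when submodularity is dropped. We describe an instance by two parameters: $\alpha$ bounds the complementarities, and $\beta$ measures the failure of submodularity on the optimal bundles. Submodular instances have $\alpha=\beta=1$. We show that, with a suitable bidding rule, the same auction is dominant-strategy truthful for all monotone valuations and optimal on $(1+\alpha\beta)$-stable instances. This factor is exact. For all constants $\alpha\le\beta$ and $\gamma<1+\alpha\beta$, a deterministic mechanism that is truthful for valuations with $\alpha$-bounded complements, and optimal on the $\gamma$-stable instances with these parameters, needs exponential communication. For XOS and for subadditive bidders with $m$ items, the threshold is $\Theta(m)$, even for mechanisms that are only truthful in expectation, whereas $2$-stability suffices without incentives. For submodular bidders, we show that finding the optimum needs exponential communication for every $\gamma<2$, and we extend the known value query lower bound, for every constant $\gamma$, to truthfulness in expectation.

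\medskip\noindent{\bf Keywords:} Combinatorial Auctions, Perturbation Stability, Truthful Mechanisms, Communication Complexity
\end{abstract}

\section{Introduction}

A combinatorial auction (CA) divides a set $M$ of $m$ items among $n\ge2$ bidders. Bidder $i$ has a private valuation $v_i:2^M\to\mathbb{R}_{\ge0}$, which is monotone and has $v_i(\emptyset)=0$. The seller looks for disjoint bundles $S_1,\dots,S_n$ of maximum \emph{social welfare} $\sum_i v_i(S_i)$.

We write $v(T|S)=v(S\cup T)-v(S)$ and identify an item $j$ with $\{j\}$. A valuation is \emph{submodular} if $v(j|S)$ does not increase as $S$ grows, \emph{XOS} if it is a maximum of additive valuations, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Each of these classes contains the previous one. A \emph{value query} asks a bidder for the value of a bundle. A \emph{demand query} asks for a favorite subset of the available items at given item prices.

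The VCG mechanism is truthful and optimal, but finding an optimal allocation takes exponential communication even for submodular bidders \cite{NS06}. We study the instances on which truthfulness, optimality and polynomial communication can be had together.

\subsection{Perturbation Stability Beyond Submodular Valuations}

Fikioris and Fotakis identified such instances by asking that the optimum survive the inflation of one bidder's value for one item.

\begin{definition}[\cite{FF20}]
Let $\gamma\ge1$. The \emph{$\gamma$-perturbation} on bidder $i$ and item $j$ adds $(\gamma-1)v_i(j)$ to $v_i(S)$ for every $S\ni j$. A profile is \emph{$\gamma$-stable} if one allocation $(O_1,\dots,O_n)$ is the unique optimum of the profile and of all its $\gamma$-perturbations.
\end{definition}

Their main mechanism is the Extended Parallel 2nd Price Auction (EP2A). It is dominant-strategy truthful for subadditive bidders and optimal on $2$-stable \emph{submodular} profiles \cite[Theorem~4]{FF20}. They also show that, without incentives, $nm$ value queries find the optimum of every $2$-stable \emph{subadditive} profile \cite[Theorem~1]{FF20}. The following variant of \cite[Lemma~2]{FF20} shows that EP2A does not match this algorithm.

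\begin{example}
There are $m\ge5$ items. Alice values $M$ at $6$ and every other nonempty bundle at $3$. Bob values every nonempty bundle at $1$. The profile is subadditive and $\gamma$-stable for all $\gamma<3$, and the optimum gives $M$ to Alice. EP2A offers her the items at price $1$ each, so she buys only one.\qed
\end{example}

Alice loses no more by giving up many items than by giving up one. The parameter $\beta$ below measures this effect, and the parameter $\alpha$ allows for complements.

\begin{definition}
Let $\alpha,\beta\ge1$. A valuation $v$ has \emph{$\alpha$-bounded complements} if $v(j|S)\le\alpha v(j)$ for all $j$ and $S$. A profile with unique optimum $(O_1,\dots,O_n)$ is \emph{$(\alpha,\beta)$-regular} if every $v_i$ has $\alpha$-bounded complements and
\begin{equation}\label{eq:regular}
\sum_{j\in T}v_i(j|O_i\setminus j)\le\beta\, v_i(T|O_i\setminus T)\qquad\text{for all }T\subseteq O_i .
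\end{equation}
\end{definition}

Following Lehmann et al.\ \cite{LLN06}, who introduced bounded complements, we call $v$ \emph{$\beta$-submodular} if $v(j|T)\le\beta v(j|S)$ whenever $S\subseteq T$ and $j\notin T$. Such a valuation satisfies \eqref{eq:regular} at every bundle, as one sees by adding the items of $T$ one at a time. Thus, among profiles with a unique optimum, submodular ones are $(1,1)$-regular and $\beta$-submodular ones are $(\beta,\beta)$-regular. Subadditive ones are $(1,m)$-regular, since by monotonicity each term on the left of \eqref{eq:regular} is at most $v_i(T|O_i\setminus T)$.

\subsection{Contributions}

Our main result is that the factor $2$ in \cite[Theorem~4]{FF20} is the first case of an exact threshold $1+\alpha\beta$. We let each bidder in EP2A bid his largest marginal value for each item. The auction is then dominant-strategy truthful for all monotone valuations, and optimal on every $(1+\alpha\beta)$-stable $(\alpha,\beta)$-regular profile (Theorem~\ref{thm:upper}). When $\alpha$ is public, $nm$ value queries and $n$ demand queries suffice. The case $\alpha=\beta=1$ contains their theorem.

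The proof of this extension is short, and most of our work goes into the matching lower bound (Theorem~\ref{thm:exact}). Fix constants $\alpha\le\beta$ and $\gamma<1+\alpha\beta$. A deterministic mechanism that is truthful for valuations with $\alpha$-bounded complements, and optimal on $\gamma$-stable $(\alpha,\beta)$-regular profiles, must exchange $2^{\Omega(m)}$ bits. If we take $\alpha=\beta$ and require optimality only on stable $\beta$-submodular profiles, the threshold lies between $\beta^2-21\beta+1$ and $\beta^2+1$.

We then allow randomization. For XOS and for subadditive bidders, EP2A is optimal at stability $m+1$. No truthful-in-expectation mechanism with subexponential communication is optimal at stability $10^{-5}m$ (Theorem~\ref{thm:tie}). Hence truthfulness raises the required stability from $2$ to $\Theta(m)$. The same theorem shows that, for $2\le\gamma\le10^{-5}m$, the best approximation ratio of such mechanisms on $\gamma$-stable XOS profiles is $1-\Theta(1/\gamma)$. The cause is the incentive requirement on unstable profiles. If truthful answers need only form an equilibrium when the profile is stable, then $2$-stability and value queries suffice for subadditive bidders (Proposition~\ref{prop:epic}). This extends \cite[Theorem~5]{FF20}, which covers submodular bidders.

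Finally, we strengthen two lower bounds for submodular bidders. For every $\gamma<2$, finding the exact optimum needs exponential communication, even with randomization and without incentives (Theorem~\ref{thm:submod}). The bound in \cite[Theorem~2]{FF20} applies only to value queries. We also show that a truthful-in-expectation mechanism for submodular bidders that uses only value queries, and is optimal on $\gamma$-stable additive profiles, needs a number of queries exponential in $m/\gamma^2$ (Theorem~\ref{thm:value}). For constant $\gamma$, this extends \cite[Theorem~6]{FF20} to randomized mechanisms.

We do not determine the constant in $\Theta(m)$, and we prove that $1+\alpha\beta$ is exact only for deterministic mechanisms.

\subsection{Previous Work}

Perturbation stability goes back to Bilu and Linial \cite{BL12}. Its version for CAs \cite{FF20} was motivated by markets with an endowment effect \cite{BDO18}. We know of no later improvement of the guarantees of \cite{FF20} for stable CAs. Qiu \cite{Qiu26} recently used EP2A inside a randomized $0.618$-approximation for two submodular bidders, with no stability assumption.

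In the worst case, randomized truthful mechanisms approximate the welfare within $O(\log\log m)$ for XOS bidders \cite{RS26} and $O((\log\log m)^3)$ for subadditive bidders \cite{AKS21}. Dobzinski \cite{Dob16} bounded the number of menus of a deterministic truthful mechanism in terms of its communication. This led to separations between truthful and non-truthful protocols \cite{AKSW20,RTWZ24}. With value queries only, polynomial inapproximability is known for deterministic mechanisms \cite{Dob11} and for truthfulness in expectation \cite{DV11}. These lower bounds assume a welfare guarantee on every profile. They do not apply here, since our mechanisms may produce no welfare at all on unstable profiles.

Several of our tools come from this literature. Proposition~\ref{prop:signature} is a rounded form of Dobzinski's menu counting argument \cite{Dob16}. He showed that such counting fails for truthfulness in expectation, and Theorem~\ref{thm:tie} does not use it. Encoding set disjointness by complementary bundles is standard \cite{NS06,DNS10,DV13}. Hiding a valuable set inside a symmetric submodular function follows \cite{MSV08,DV11}. The idea that a bidder can profit by misreporting so as to make the profile stable is from \cite[Theorem~6]{FF20}.

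\section{Notation and Preliminaries}\label{s:prelim}

Allocations may leave items unsold. Such an allocation extends to at least two partitions of $M$, so a unique optimum sells every item. The welfare after a perturbation is affine in $\gamma$. Hence a $\gamma$-stable profile is $\gamma'$-stable for $1\le\gamma'\le\gamma$.

A mechanism is \emph{dominant-strategy incentive compatible} (DSIC) if following the prescribed strategy maximizes a bidder's value minus payment, and keeps it nonnegative, whatever the others do. Our lower bounds assume less. A mechanism is \emph{truthful} for a class of valuations if, on every profile from the class, no bidder gains by acting as if he had another valuation from the class. It is \emph{truthful in expectation} if this holds for expected utilities. We assume only that expected payments are finite and that the transcript, together with any public coins, determines the allocation.

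All lower bounds concern two bidders and worst-case cost. In the communication bounds, $m=2k$ is even and sufficiently large. We count bits only on valuations whose values lie in a fixed set of $\mathrm{poly}(m)$ numbers. So the bounds are not caused by numerical precision, and they also hold for the number of value and demand queries.

We use two standard results.
\begin{itemize}
\item \emph{Disjointness} \cite{KS92,Raz92}. Two parties hold subsets $I$ and $J$ of a set $\mC$. A public-coin protocol that distinguishes $I\cap J=\emptyset$ from $|I\cap J|=1$ with error at most $1/3$ exchanges $\Omega(|\mC|)$ bits.
\item \emph{Bounded differences} \cite{McD89}. Suppose that flipping one coordinate changes $f:\{0,1\}^k\to\mathbb{R}$ by at most $d$. For uniform $x$ and $t>0$, each of the events $f(x)\ge\E f+t$ and $f(x)\le\E f-t$ has probability at most $\exp(-2t^2/(d^2k))$.
\end{itemize}

For $m=2k$ we identify $M$ with $[k]\times\{0,1\}$. For $x\in\{0,1\}^k$, let $A_x=\{(s,x_s):s\in[k]\}$, and let $\bar x$ be the complement of $x$. Then $|A_x|=k$ and $A_{\bar x}=M\setminus A_x$. A Hamming ball of radius $0.4k$ contains at most an $e^{-k/50}$ fraction of the cube. Choosing points greedily, we fix a code $\mC\subseteq\{0,1\}^k$ with $|\mC|\ge e^{k/50}$ and pairwise distances at least $0.4k$. For $J\subseteq\mC$ we write $\bar J=\{\bar y:y\in J\}$.

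\smallskip\noindent{\bf Marginals in Stable Profiles.}
The next inequality is stated in \cite[Lemma~1]{FF20} for subadditive valuations. It needs only monotonicity.

\begin{lemma}\label{lem:marginal}
In a $\gamma$-stable profile, $v_i(j|O_i\setminus j)>(\gamma-1)v_\ell(j)$ for all bidders $i\ne\ell$ and all $j\in O_i$.
\end{lemma}

\begin{proof}
Apply the perturbation on $\ell$ and $j$, and move $j$ from $i$ to $\ell$. Bidder $i$ loses $v_i(j|O_i\setminus j)$, bidder $\ell$ gains at least $(\gamma-1)v_\ell(j)$, and the welfare strictly decreases.
\end{proof}

\section{Welfare Maximization for Stable Submodular Valuations}

We begin by showing that no kind of query can lower the factor $2$ for submodular bidders.

\begin{theorem}\label{thm:submod}
Let $1\le\gamma<2$. A randomized protocol that finds the optimum of every $\gamma$-stable profile of two submodular bidders with probability at least $2/3$ exchanges $2^{\Omega(m)}$ bits.
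\end{theorem}

\begin{proof}
Let $q(t)=\max\{t,0\}^2/16$ and $f(s)=s-q(s-k+4)+q(s-k-4)$. Then $f(s)=s$ for $s\le k-4$, $f(s)=k$ for $s\ge k+4$, and $f(k+u)=k-(4-u)^2/16$ for $|u|\le4$. For $F\subseteq\mC$ or $F\subseteq\bar\mC$, define
\[
g_F(S)=f(|S|)+\sum_{x\in F}q\big(4-|S\triangle A_x|\big).
\]
Every set is within distance $4$ of at most one $A_x$ with $x\in F$.

We first check submodularity. For integer $t$, the quantity $\kappa(t)=q(t+1)-2q(t)+q(t-1)$ equals $0$, $1/16$ or $1/8$ according as $t<0$, $t=0$ or $t>0$. Fix $S$ and distinct $j,j'\notin S$, put $u=|S|+1-k$, and consider $g_F(j'|S\cup j)-g_F(j'|S)$. The term $f$ contributes $-\kappa(4-|u|)$. If exactly one of $j,j'$ lies in $A_x$, the term of $x$ contributes at most $0$, because $q$ is convex. Otherwise it contributes $\kappa(4-d)$, where $d=|(S\cup j)\triangle A_x|\ge|u|$. So at most one contribution is positive, and it is at most $\kappa(4-|u|)$. Hence $g_F$ is submodular. It is monotone because $g_F(M\setminus j)=g_F(M)=k$ for all $j$. Also $g_F(\emptyset)=0$ and $g_F(j)=1$.

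Given $I,J\subseteq\mC$, consider the profile $(g_I,g_{\bar J})$. The partition $(S,M\setminus S)$ has welfare
\[
f(|S|)+f(2k-|S|)+\sum_{x\in\mC}\big(\one[x\in I]+\one[x\in J]\big)\,q\big(4-|S\triangle A_x|\big).
\]
By concavity, the first two terms total at most $2k-2$. The sum has at most one nonzero term, and that term is at most $1$ unless $x\in I\cap J$ and $|S\triangle A_x|\le1$. For such an $x$, the welfare is $2k$ if $S=A_x$, and it is $2k-\frac{34}{16}+\frac{18}{16}=2k-1$ if $|S\triangle A_x|=1$.

If $I\cap J=\{x\}$, then $(A_x,A_{\bar x})$ beats every other allocation by at least $1$. A perturbation adds at most $\gamma-1<1$, so the profile is $\gamma$-stable. If $I\cap J=\emptyset$, no allocation has welfare $2k$. Running the protocol and testing whether its output has welfare $2k$ therefore solves disjointness on $\mC$.
\end{proof}

\section{Mechanism Design for Regular Stable Auctions}

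\subsection{A Dominant Strategy Mechanism for Monotone Valuations}

The following auction has the allocation and payment rules of EP2A. Only the prescribed bids differ, and for a subadditive bidder they equal the singleton values used in \cite{FF20}.

\begin{mechanism}[EP2A with marginal bids]\label{mech}\leavevmode
\begin{enumerate}
\item Simultaneously, each bidder $i$ bids $b_{ij}=\max_S v_i(j|S)$ for each item $j$.
\item Each item $j$ is reserved for a highest bidder, with ties broken by index. Its price $p_j$ is the second highest bid.
\item Each bidder buys a favorite subset of the items reserved for him, at these prices.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:upper}
Mechanism~\ref{mech} has the following properties.
\begin{enumerate}
\item[(a)] It is DSIC for all monotone valuations.
\item[(b)] For all $\alpha,\beta\ge1$, it is optimal on every $(1+\alpha\beta)$-stable $(\alpha,\beta)$-regular profile.
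\item[(c)] For $\gamma\ge2$, it obtains at least a $1-\frac1{\gamma-1}$ fraction of the optimal welfare on every $\gamma$-stable XOS profile.
\end{enumerate}
For valuations with $\alpha$-bounded complements, where $\alpha$ is public, (a) and (b) also hold with the bids $b_{ij}=\alpha v_i(j)$. The mechanism then uses $nm$ value queries and $n$ demand queries.
\end{theorem}

\begin{proof}
Under either bidding rule, $b_{ij}\ge v_i(j|S)$ for all $S$. If $v_i$ has $\alpha$-bounded complements, then also $b_{ij}\le\alpha v_i(j)$.

(a) Fix the bids of the others and let $w_j=\max_{\ell\ne i}b_{\ell j}$. Whatever bidder $i$ does, he pays $w_j$ for each item $j$ that he receives. Let $T$ be an inclusion-minimal maximizer of $v_i(T)-\sum_{j\in T}w_j$ over all subsets of $M$. By minimality, $b_{ij}\ge v_i(j|T\setminus j)>w_j$ for every $j\in T$. The prescribed bids thus reserve all of $T$ for him. He attains the maximum, which is nonnegative.

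(b) For $j\in O_i$ and $\ell\ne i$, Lemma~\ref{lem:marginal} gives
\[
b_{ij}\ge v_i(j|O_i\setminus j)>\alpha\beta\,v_\ell(j)\ge\beta\,b_{\ell j}.
\]
So exactly $O_i$ is reserved for $i$, and $p_j<v_i(j|O_i\setminus j)/\beta$. By \eqref{eq:regular}, every nonempty $T\subseteq O_i$ has $v_i(T|O_i\setminus T)>\sum_{j\in T}p_j$. Hence $i$ buys all of $O_i$.

(c) The calculation is that of \cite[Theorem~8]{FF20}. Here $b_{ij}=v_i(j)$, so by Lemma~\ref{lem:marginal} the set reserved for $i$ is again $O_i$. Take an additive $a\le v_i$ with $a(O_i)=v_i(O_i)$. Then $(\gamma-1)p_j<v_i(j|O_i\setminus j)\le a(j)$ for $j\in O_i$. The bidder's utility, and hence his value, is at least $(1-\frac1{\gamma-1})v_i(O_i)$.
\end{proof}

Before turning to lower bounds, we note that regularity is unnecessary for subadditive bidders if incentives matter only on stable profiles. We combine the algorithm of \cite[Theorem~1]{FF20} with VCG-based payments \cite{NR07}.

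\begin{proposition}\label{prop:epic}
There is a mechanism with $nm+n^2$ value queries such that, on every $2$-stable subadditive profile, truthful answers form an ex-post equilibrium with the optimal allocation, nonnegative payments and nonnegative utilities.
\end{proposition}

\begin{proof}
Give each item to a bidder with the highest singleton value, breaking ties by index, and call the result $(S_\ell)_\ell$. Let $(S^{-i}_\ell)_{\ell\ne i}$ be the result of the same rule without bidder $i$. Charge him $\sum_{\ell\ne i}(v_\ell(S_\ell^{-i})-v_\ell(S_\ell))$, which is nonnegative because $S_\ell\subseteq S_\ell^{-i}$. If the others answer truthfully, his utility is the true welfare minus $\sum_{\ell\ne i}v_\ell(S_\ell^{-i})$. The last sum does not depend on his answers and is at most the optimal welfare. By Lemma~\ref{lem:marginal} and subadditivity, truthful answers produce the optimum.
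\end{proof}

\subsection{A Matching Lower Bound}\label{s:exact}

We now show that the factor in Theorem~\ref{thm:upper}(b) cannot be reduced.

\begin{theorem}\label{thm:exact}
Fix constants $1\le\alpha\le\beta$ and $1\le\gamma<1+\alpha\beta$. Consider a deterministic two-bidder mechanism that is truthful for the valuations with $\alpha$-bounded complements.
\begin{enumerate}
\item[(a)] If it is optimal on all $\gamma$-stable $(\alpha,\beta)$-regular profiles, it exchanges $2^{\Omega(m)}$ bits.
\item[(b)] If $\gamma\le1+\alpha(\beta-21)$, the same bound holds when optimality is required only on those of these profiles in which both valuations are $\beta$-submodular.
\end{enumerate}
For $\alpha=1$, both statements hold even if the mechanism is defined only for subadditive bidders.
\end{theorem}

We use the following valuations here and in Section~\ref{s:tie}. Let $0\le\theta<1$. For nonempty $F\subseteq\{0,1\}^k$, put $\rho_F(S)=\max_{x\in F}|S\cap A_x|$. Define $v_F(\emptyset)=0$ and
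\begin{equation}\label{eq:vF}
v_F(S)=(1-\theta)\max\{1,\rho_F(S)\}+\theta|S|-\Big(1-\frac1\alpha\Big)\qquad\text{for }S\ne\emptyset .
\end{equation}
Every singleton has value $1/\alpha$, and adding an item to a nonempty set adds $\theta$ or $1$. So $v_F$ is monotone and has $\alpha$-bounded complements. For $\alpha=1$ it is XOS. Since $|S|-\rho_F(S)\le k$, we have
\begin{equation}\label{eq:close}
\rho_F(S)-1\le v_F(S)\le\rho_F(S)+\theta k+1 .
\end{equation}
A bidder who faces such a valuation has many ways to make the profile stable.

\begin{lemma}\label{lem:plant}
Let $\bar x\in G$ and $A=A_x$. Let $z$ be a valuation with $z(S)=z(S\cap A)$ for all $S$, and
\[
z(A)-z(A\setminus T)>\theta|T|+\frac{\gamma-1}{\alpha}\qquad\text{for all nonempty }T\subseteq A.
\]
Then $(z,v_G)$ is $\gamma$-stable, with optimum $(A,M\setminus A)$.
\end{lemma}

\begin{proof}
Let $B=M\setminus A=A_{\bar x}$. Take an allocation $(T_1,T_2)\ne(A,B)$ and put $T=A\setminus T_1$. If $T=\emptyset$, then $T_2\subsetneq B$. The welfare is then smaller than that of $(A,B)$, because $v_G$ is strictly increasing on the subsets of $B$. If $T\ne\emptyset$, then $v_G(T_2)\le v_G(B\cup T)=v_G(B)+\theta|T|$, and the welfare is smaller by more than $(\gamma-1)/\alpha$.

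Bidder 1 has value zero for the items of $B$. So a perturbation can favor $(T_1,T_2)$ over $(A,B)$ only if it is on bidder 2 and an item of $A\cap T_2$. In that case $T\ne\emptyset$, and the perturbation adds $(\gamma-1)/\alpha$.
\end{proof}

The plan is as follows. By Lemma~\ref{lem:plant}, the prices offered against $v_G$ must induce a bidder with value $1$ per item of $A_x$ to buy almost all of $A_x$, whenever $\bar x\in G$. A mechanism with little communication has too few menus to single out these $x$, so the same holds for half of all $x$. Concentration extends it to all but an exponentially small fraction. Two bidders with random families then buy almost all of two heavily overlapping bundles, which is impossible.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For (a), let $\theta=0$ and choose $X$ with $(\gamma-1)/\alpha<X<\beta$. For (b), let $\theta=1/\beta$ and $X=\beta-20$. Put $\mu=X/\beta$ and $\delta=1-\mu>0$. In both cases,
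\begin{equation}\label{eq:param}
X>\theta+\frac{\gamma-1}{\alpha},\qquad\theta\le\mu,\qquad\theta\le\frac{\delta}{20}.
\end{equation}

Fix the report $v_G$ of bidder 2. Let $\mM_G$ be the set of bundles that bidder 1 receives for some report. By truthfulness, each $R\in\mM_G$ has a single price $P_G(R)$, and a bidder with valuation $v$ receives a maximizer of $v(R)-P_G(R)$ over $\mM_G$. We shift the prices so that the smallest is $0$, and define
\[
p_G(T)=\min\big(\{k\}\cup\{P_G(R):R\in\mM_G,\ R\supseteq T\}\big).
\]
This function is monotone, takes values in $[0,k]$, and vanishes at $\emptyset$. For $\lambda\in[0,1]$, let
\begin{equation}\label{eq:phi}
\varphi^G_\lambda(x)=\max_{R\in\mM_G}\big(\lambda|R\cap A_x|-P_G(R)\big)=\max_{T\subseteq M}\big(\lambda|T\cap A_x|-p_G(T)\big).
\end{equation}
The two maxima agree because the first is nonnegative, while a set with $p_G(T)=k$ contributes at most $0$ to the second. Let $D_G=\varphi^G_1-\varphi^G_\mu$. Flipping one coordinate of $x$ changes $D_G(x)$ by at most $2$.

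\begin{proposition}\label{prop:planted}
If $\bar x\in G$, then $D_G(x)\ge\delta k-2X$.
\end{proposition}

\begin{proof}
Let $A=A_x$. Writing $t=|S\cap A|$, define
\[
z(S)=\mu t+(X-\mu)\big(\one[t\ge1]+\one[t=k]\big).
\]
This valuation is subadditive. The marginals of an item of $A$ are $\mu$ or $X=\beta\mu$, and all other marginals vanish, so $z$ is $\beta$-submodular. For nonempty $T\subseteq A$ we have $z(A)-z(A\setminus T)\ge X+\mu(|T|-1)$. By \eqref{eq:param} and Lemma~\ref{lem:plant}, $(z,v_G)$ is $\gamma$-stable with optimum $(A,A_{\bar x})$.

On nonempty subsets of $A_{\bar x}$ we have $v_G(S)=|S|-1+1/\alpha$. For bidder 2, \eqref{eq:regular} therefore reads $|T|\le\beta|T|$ when $T\subsetneq A_{\bar x}$, and $k\le\beta(k-1+1/\alpha)$ when $T=A_{\bar x}$. Both hold since $\beta\ge\alpha\ge1$, so the profile is $(\alpha,\beta)$-regular. In case (b), all marginals of $v_G$ lie in $[1/\beta,1]$, so $v_G$ is also $\beta$-submodular.

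The mechanism must therefore give $A$ to $z$. For each $R\in\mM_G$,
\[
\mu|R\cap A|-P_G(R)\le z(R)-P_G(R)\le z(A)-P_G(A)\le\mu k+2X-P_G(A).
\]
This bounds $\varphi_\mu^G(x)$ from above, while $\varphi^G_1(x)\ge k-P_G(A)$.
\end{proof}

Suppose that the mechanism exchanges at most $L$ bits. Define $w_G(\emptyset)=0$ and $w_G(T)=k+\lfloor p_G(T)\rfloor$ for $T\ne\emptyset$. This valuation is subadditive, since its nonzero values lie in $[k,2k]$. Let $R$ be the bundle of bidder 1 on the profile $(w_G,v_G)$. The \emph{signature} of $G$ is the transcript on this profile together with $\lfloor P_G(R)\rfloor$. Some bundle has price $0$, so $0\le P_G(R)\le2k$. Hence there are at most $2^L(2k+1)$ signatures.

\begin{proposition}\label{prop:signature}
If $G$ and $G'$ have the same signature, then $|D_G(x)-D_{G'}(x)|\le4$ for all $x$.
\end{proposition}

\begin{proof}
By the rectangle property of protocols, the common transcript also arises on $(w_G,v_{G'})$. There bidder 1 receives the same bundle $R$, and his utility is
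\[
w_G(R)-P_{G'}(R)\le k+P_G(R)-P_{G'}(R)<k+1 .
\]
No $R'\in\mM_{G'}$ gives him more. If $R'$ contains a nonempty set $T$, it follows that $P_{G'}(R')>\lfloor p_G(R')\rfloor-1\ge p_G(T)-2$. Thus $p_{G'}\ge p_G-2$, and by symmetry $|p_G-p_{G'}|\le2$. Now apply \eqref{eq:phi}.
\end{proof}

Let $N=\lfloor\exp(\delta^2k/1000)\rfloor$, and assume for a contradiction that $2^L(2k+1)\le2^{N-3}$. Draw $F$ and $G$ independently, each consisting of $N$ independent uniform points of $\{0,1\}^k$.

Call $G$ \emph{generous} if $D_G(x)\ge\delta k-2X-4$ for at least half of all $x$. For each signature of a family that is not generous, fix one such family $G_0$. If $G$ has this signature, Propositions~\ref{prop:planted} and~\ref{prop:signature} give $D_{G_0}(\bar y)\ge\delta k-2X-4$ for all $y\in G$. This event has probability at most $2^{-N}$. By a union bound, $G$ is generous with probability at least $7/8$.

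Fix a generous $G$. We apply the bounded differences inequality to $D_G$ twice. With $t=\sqrt{2k}$ the tail bound is $1/e<1/2$, so $\E_x D_G(x)\ge\delta k-2X-4-\sqrt{2k}$. For large $k$, this is at least $0.95\delta k+2$. With $t=\delta k/20$ we obtain
\[
\Pr_x\big[D_G(x)<0.9\delta k+2\big]\le\exp(-\delta^2k/800)\le\frac1{8N}.
\]
So, with probability at least $3/4$ over $F$ and $G$, every $x\in F$ has $D_G(x)\ge0.9\delta k+2$.

Suppose that this event occurs, and let $(R_1,R_2)$ be the allocation on $(v_F,v_G)$. Choose $x\in F$ with $|R_1\cap A_x|=\rho_F(R_1)$. Since $R_1$ maximizes $v_F-P_G$ over $\mM_G$, inequality \eqref{eq:close} gives
\[
\varphi_1^G(x)\le v_F(R_1)-P_G(R_1)+1\le|R_1\cap A_x|-P_G(R_1)+\theta k+2 .
\]
Also $\varphi^G_\mu(x)\ge\mu|R_1\cap A_x|-P_G(R_1)$. Subtracting, we get $D_G(x)\le\delta|R_1\cap A_x|+\theta k+2$. Since $\theta\le\delta/20$, it follows that $|R_1\cap A_x|\ge0.85k$.

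The same argument applies to bidder 2. With probability at least $3/4$, some $y\in G$ has $|R_2\cap A_y|\ge0.85k$. Finally, with probability at least $1-N^2e^{-k/50}>3/4$, all pairs $x\in F$, $y\in G$ satisfy $|A_x\cap A_y|\ge0.4k$. For some $F$ and $G$ all three events occur. As $R_1$ and $R_2$ are disjoint,
\[
1.7k\le|R_1\cap A_x|+|R_2\cap A_y|\le|A_x\cup A_y|\le1.6k,
\]
a contradiction. Hence $L>N-3-\log_2(2k+1)=2^{\Omega(m)}$. For $\alpha=1$, all valuations used above are subadditive.
\end{proof}

\section{Randomized Mechanisms for Stable Auctions}

We now consider truthfulness in expectation. Fix the report of one bidder. When the other reports $v$, let $R(v)$ be his random bundle. Let $P(v)$ be his expected payment minus his expected payment when he reports the zero valuation. A bidder with the zero valuation does not gain by reporting $v$, and a bidder with valuation $v$ does not gain by reporting zero. Therefore
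\begin{equation}\label{eq:pay}
0\le P(v)\le\E\big[v(R(v))\big].
\end{equation}

\subsection{XOS and Subadditive Valuations}\label{s:tie}

\begin{theorem}\label{thm:tie}
Let $\eta=10^{-5}$ and $1\le\gamma\le\eta m$. A two-bidder mechanism exchanges $2^{\Omega(m)}$ bits in each of the following cases.
\begin{enumerate}
\item[(a)] It is truthful in expectation for XOS valuations, and its expected welfare is at least $1-\eta/\gamma$ times the optimum on every $\gamma$-stable XOS profile.
\item[(b)] It is truthful in expectation for subadditive valuations, and its expected welfare is at least $1-\eta$ times the optimum on every $\gamma$-stable subadditive profile.
\end{enumerate}
\end{theorem}

We show that a bidder facing $v_G$ can obtain almost all of $A_x$, for any $\bar x\in G$, at a small price. Truthfulness then forces high welfare on certain unstable profiles, and this is enough to solve disjointness.

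\begin{proof}
We use \eqref{eq:vF} with $\alpha=1$ and $\theta=\eta$. Then $\rho_F(S)\le v_F(S)\le|S|$ and $v_F(M)=(1+\eta)k$. Put $H=k/100$, so that $H>\gamma+\eta k$.

\begin{proposition}\label{prop:cheap}
Suppose that one bidder reports $v_G$, and let $\bar x\in G$. Then the other bidder has a report $z$ with $\E|R(z)\cap A_x|-P(z)\ge0.97k$.
\end{proposition}

\begin{proof}
Let $A=A_x$ and $t=|S\cap A|$. Set $z(S)=0$ if $t=0$. For $t\ge1$, set
\[
z(S)=\begin{cases}\max\{\gamma t,\ \gamma k-H\}&\text{in case (a)},\\ \eta t+H+H\cdot\one[t=k]&\text{in case (b)}.\end{cases}
\]
The first valuation is XOS and the second is subadditive. For nonempty $T\subseteq A$, the loss $z(A)-z(A\setminus T)$ is at least $\min\{\gamma|T|,H\}$ in case (a), and at least $\eta|T|+H$ in case (b). In both cases it exceeds $\eta|T|+\gamma-1$, and it is at least $|T|/100$. By Lemma~\ref{lem:plant}, $(z,v_G)$ is $\gamma$-stable, with optimal welfare $z(A)+k$.

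This optimum is at most $2\gamma k$ in case (a) and at most $2k$ in case (b). So the mechanism loses at most $2\eta k$ in expectation. The bidder with valuation $v_G$ gets value at most $(1+\eta)k$. Hence $\E[z(A)-z(R(z))]\le3\eta k$, and
\[
\E|A\setminus R(z)|\le300\eta k=0.003k .
\]

It remains to bound $P(z)$. In case (b), \eqref{eq:pay} gives $P(z)\le z(A)\le0.021k$.

In case (a), fix $j\in A$ and let $z'(S)=H\cdot\one[j\in S]$. All marginals of $v_G$ lie in $(0,1]$. So the unique optimum of $(z',v_G)$ is $(j,M\setminus j)$, and an allocation that denies $j$ to $z'$ loses at least $H-1>\gamma-1$. Only the perturbation of $v_G$ on $j$ can favor another allocation, so this profile is $\gamma$-stable. Its optimal welfare is at most $2k$, and therefore
\[
\Pr[j\notin R(z')]\le\frac{2\eta k}{\gamma(H-1)}\le\frac{0.004}{\gamma}.
\]
By \eqref{eq:pay}, $P(z')\le H$. A bidder with valuation $z$ does not gain by reporting $z'$, so
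\[
\gamma k-P(z)\ge(\gamma k-H)\Big(1-\frac{0.004}{\gamma}\Big)-H\ge\gamma k-0.024k .
\]
In both cases $P(z)\le0.024k$, and the proposition follows.
\end{proof}

Given nonempty $I,J\subseteq\mC$, run the mechanism on $(v_I,v_{\bar J})$. Suppose first that $x\in I\cap J$. Proposition~\ref{prop:cheap} applies to bidder 1 with the bundle $A_x$, and to bidder 2 with the bundle $A_{\bar x}$. By truthfulness and \eqref{eq:pay}, each bidder has expected value at least $0.97k$. The welfare never exceeds $2k$. By Markov's inequality, it exceeds $1.7k$ with probability at least $0.8$.

Suppose next that $I\cap J=\emptyset$. For $x\in I$ and $y\in J$, the code distance gives $|A_x\cup A_{\bar y}|\le1.6k$. By \eqref{eq:close}, every allocation has welfare at most $1.6k+2\eta k+2<1.7k$.

The bidders can thus solve disjointness on $\mC$ by announcing their values for the output. Empty inputs are detected with two more bits. So the mechanism exchanges $\Omega(|\mC|)=2^{\Omega(m)}$ bits.
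\end{proof}

By Theorem~\ref{thm:upper}(b), EP2A is optimal on $(m+1)$-stable subadditive profiles. The range of $\gamma$ in Theorem~\ref{thm:tie} is therefore best possible up to a constant factor. By Theorem~\ref{thm:upper}(c), so is the loss $\eta/\gamma$ in case (a).

\subsection{Submodular Valuations and Value Queries}

Our last result shows that randomization cannot replace the demand queries of EP2A.

\begin{theorem}\label{thm:value}
Let $\gamma\ge1$ and $b=\lfloor m/(16(\gamma+1)^2)\rfloor$. Consider a two-bidder mechanism that uses only value queries, is truthful in expectation for submodular valuations, and returns the optimum with probability $1$ on every $\gamma$-stable additive profile. Then it makes at least $\frac12e^{b/4}-1$ queries.
\end{theorem}

\begin{proof}
We may assume $b\ge2$. Let bidder 2 report the additive valuation $|S|$. An additive profile is $\gamma$-stable if, for every item, the larger value exceeds $\gamma$ times the smaller.

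If bidder 1 reports $z(S)=(\gamma+1)|S\cap A|$, he therefore receives $A$, and $P(z)\le(\gamma+1)|A|$ by \eqref{eq:pay}. If his valuation is $|S|/(\gamma+1)$, he receives nothing. Since he then gains from no other report, $P(v)\ge\E|R(v)|/(\gamma+1)$ for every submodular $v$. Comparing the reports $v$ and $z$, we find that for every submodular $v$ and every $A\subseteq M$,
\begin{equation}\label{eq:regret}
\E\Big[v(A)-v(R(v))+\frac{|R(v)|}{\gamma+1}\Big]\le(\gamma+1)|A| .
\end{equation}

We now hide a set $A$ of size $2b$. Let $\sigma=1-1/b$ and $\tau=\lceil m/4\rceil$. Put $\psi(t)=\sigma^t$ for $0\le t\le b$, and $\psi(t)=\sigma^b(2-t/b)$ for $b\le t\le2b$. The sequence $\psi$ is decreasing and convex, with $\psi(t)\le\sigma^t$ and $\psi(2b)=0$. With $V=m/(\sigma^{\tau-1}-\sigma^\tau)$, define
\[
w_A(S)=V\Big(1-\max\big\{\psi(|S\cap A|)\,\sigma^{|S\setminus A|},\ \sigma^\tau\big\}\Big),
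\qquad
w_0(S)=V\Big(1-\max\big\{\sigma^{|S|},\ \sigma^\tau\big\}\Big).
\]
Adding an item decreases the product $\psi(t)\sigma^s$ by $(\psi(t)-\psi(t+1))\sigma^s$ or by $\psi(t)\sigma^s/b$. Both amounts are nonnegative and nonincreasing in $s$ and $t$. Truncation from above preserves monotone submodularity, so $w_A$ is a submodular valuation. The same holds for $w_0$. Both have maximum value $W=V(1-\sigma^\tau)$, and $w_A(A)=W$.

The two valuations differ at $S$ only if $|S|<m/4$ and $|S\cap A|>b$. Choose $A$ uniformly at random. For fixed $S$ with $|S|<m/4$, the mean of $|S\cap A|$ is at most $b/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, $|S\cap A|$ exceeds its mean by $t$ with probability at most $e^{-2t^2/|A|}$. Hence $\Pr[w_A(S)\ne w_0(S)]\le e^{-b/4}$ for every $S$.

Suppose that the mechanism makes at most $Q$ queries. Run it on $w_0$ and on $w_A$ with the same coins. The first run is independent of $A$. So, with probability at least $1-(Q+1)e^{-b/4}$, the two valuations agree on all its queries and on the bundle $R$ that it gives to bidder 1. The second run then also gives him $R$. If $|R|<\tau$, then $W-w_A(R)\ge m$ by the choice of $V$. Otherwise $|R|\ge m/4$.

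On this event, the expression inside the expectation in \eqref{eq:regret}, with $v=w_A$, is at least $m/(4(\gamma+1))$. It is always nonnegative. Averaging \eqref{eq:regret} over $A$ gives
\[
1-(Q+1)e^{-b/4}\le\frac{8b(\gamma+1)^2}{m}\le\frac12,
\]
which proves the theorem.
\end{proof}

\end{document}
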